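\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MG}{\mathrm{MG}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}

\title{Sparsity in Place of Weak Convexity:\\ Optimal Robustness of MoreauGrad for Lipschitz Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A saliency map for a neural net should select few input variables and should change little when the input is perturbed. MoreauGrad pursues both goals through an $L_1$-regularized Moreau envelope. However, its robustness theorem requires a weakly convex score function and a small regularization coefficient, and so excludes every ReLU network with a concave kink. In this work, we remove both requirements. For every Lipschitz score function and every regularization coefficient, we prove that at a randomly dithered input, with high probability, Sparse and Group-Sparse MoreauGrad are $\frac12$-H\"older robust to all adversarial perturbations simultaneously. The constant is governed by the sparsity of the map. It is independent of the input dimension under Laplace dithering and depends on it only logarithmically under Gaussian dithering. For Sparse MoreauGrad with Gaussian dithering, we prove a lower bound that matches in every parameter in the sparse regime, and we show that vanilla MoreauGrad admits no such guarantee. Furthermore, we show that the Lipschitz bound originally stated for the sparse maps of weakly convex functions is false, and we find the missing term with its exact constant.
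\end{abstract}

\section{Introduction}

Neural networks increasingly inform decisions that a person has to check, and saliency maps are a common tool for doing so. A saliency map gives each input variable a score for its influence on the prediction. The simplest one is the input gradient \cite{simonyan}, which is usually dense and can be changed drastically by a small adversarial perturbation \cite{ghorbani}.

Zhang and Farnia \cite{zf} introduced MoreauGrad to address both problems. For a score function $g:\R^d\to\R$, their Sparse MoreauGrad is
\[
\MG(x)=\frac1\rho\,\operatorname*{arg\,min}_{\delta\in\R^d}\Bigl\{g(x+\delta)+\frac1{2\rho}\|\delta\|_2^2+\eta\|\delta\|_1\Bigr\}.
\]
Setting $\eta=0$ gives the vanilla version, and using a group norm gives the group-sparse version. Their main result states that if $g$ is $\lambda$-weakly convex and $\rho<1/\lambda$, then all three versions satisfy
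\begin{equation}\label{eq:zf}
\|\MG(x+h)-\MG(x)\|_2\le\frac{\|h\|_2}{\min\{\rho,\frac1\lambda-\rho\}}.
\end{equation}
These hypotheses are restrictive. A single concave kink, as in $-\max\{x_1,0\}$, rules out weak convexity for every $\lambda$. For a smooth network, the hypotheses confine $\rho$ to the range in which the minimization is convex. Outside that range the minimizer can jump, so no modulus of continuity holds at all inputs. One can still ask how robust the map is at a typical input, where the concern is that in high dimension most inputs may lie very close to a jump.

In this paper, we show that the sparsity penalty prevents this. Let $g$ be any $L$-Lipschitz function, let $\rho>0$ be arbitrary, and obtain $X$ from an arbitrary input by adding independent Laplace noise of scale $\sigma$ to each coordinate. We prove that with probability at least $1-p$,
\begin{equation}\label{eq:intro}
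\|\MG(X+h)-\MG(X)\|_2^2\le\frac{8L^3}{p\,\eta}\Bigl(\frac1{\rho\eta}+\frac1\sigma\Bigr)\|h\|_2\qquad\text{for all }h\in\R^d.
\end{equation}
The adversary may choose $h$ after seeing $X$. Neither the curvature of $g$ nor the dimension $d$ appears in the bound. With Gaussian noise, the second term gains a factor of order at most $\sqrt{\log d}$.

Next, we prove that the Gaussian bound is optimal up to a universal constant when $4\eta\le L\le\eta\sqrt d$. This covers the exponent $\frac12$, the factor $1/p$ and the logarithm. We also show that the penalty is essential, since a perturbation of norm $8\sigma/\sqrt d$ can move vanilla MoreauGrad by $L$ at a typical input.

Finally, we return to weakly convex functions, for which our analysis applies at every input. It recovers \eqref{eq:zf} when $\eta=0$. When $\eta>0$, we show that \eqref{eq:zf} fails even for a convex function of two variables, and we give a sharp replacement. Our contributions are:
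\begin{itemize}
\item Proving robustness of Sparse and Group-Sparse MoreauGrad for all Lipschitz score functions and all $\rho$, with the sparsity level in place of the dimension (Theorem~\ref{thm:main})
\item Establishing a matching lower bound and a separation from vanilla MoreauGrad (Theorem~\ref{thm:lower}, Proposition~\ref{prop:vanilla})
\item Correcting the guarantee for weakly convex functions, with the exact leading constant (Corollary~\ref{cor:wc}, Proposition~\ref{prop:counter})
\end{itemize}

\section{Related Work}

\noindent\textbf{Robust Interpretation.}
SmoothGrad \cite{smilkov} averages gradients over Gaussian noise, and Levine et al.\ \cite{levine} certify averages of sparsified gradients. An average of sparse vectors need not be sparse, whereas Sparse MoreauGrad \cite{zf} is sparse by construction. To treat a Lipschitz network, \cite{zf} replace it by its Gaussian smoothing at scale $\sigma$, which their analysis covers for $\rho<\sigma/(L\sqrt d)$. The follow-up MoreauPruner \cite{pruner} allows general convex penalties and $\rho<\sigma/L$. Those guarantees are deterministic, but they concern the smoothed network and stay within the convex regime. In contrast, we analyze the original network for every $\rho$, using one noise draw and no averaging.

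\smallskip
\noindent\textbf{Stability of Minimizers.}
Deriving stability of a minimizer from quadratic growth is a classical technique \cite[Section~4.4]{bs}, and our Theorem~\ref{thm:stable} is an application of it. Our random-input model comes from smoothed analysis \cite{st}, and our growth estimate resembles the winner-gap bounds of Beier and V\"ocking \cite{bv} for discrete problems. For $\eta=0$ the envelope is semiconcave, so the theory of convex functions applies to it. This includes contact-set estimates of Alexandrov--Bakelman--Pucci type \cite{cc}. It also includes the bound of Carlier, Delalande and M\'erigot \cite{cdm} that the squared oscillation of a convex function's subgradient over $\epsilon$-balls is $O(\epsilon)$ on average. These estimates depend on the dimension. They also do not apply for $\eta>0$, where the envelope need not be semiconcave.

\smallskip
\noindent\textbf{Optimal Transport.}
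Cuturi et al.\ \cite{cuturi} study transport with elastic-net costs and show that the resulting displacements are sparse. Our proof uses McCann's displacement interpolation \cite{mccann}. It also borrows from Gigli \cite{gigli} and Cavalletti and Huesmann \cite{ch} the method of bounding the volume of an interpolated set by discretizing the targets. In $\R^d$, that method loses a factor exponential in $d$. We apply it on the coordinate subspaces that contain the sparse displacements, which replaces $d$ by the sparsity level, and we show that every interpolated point is an input at which MoreauGrad is robust.

\section{Preliminaries}

\subsection{Notation and Definitions}
We write $g:\R^d\to\R$ for the score of the class being explained and $\|\cdot\|$ for the Euclidean norm, to which all Lipschitz constants refer. The function $g$ is $\lambda$-weakly convex if $g+\frac\lambda2\|\cdot\|^2$ is convex. We fix a partition $S_1,\dots,S_t$ of the coordinates into groups and a coefficient $\eta\ge0$, and set
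\[
R(\delta)=\eta\|\delta\|_{2,1}=\eta\sum_{j=1}^t\|\delta_{S_j}\|,\qquad c_\rho(\delta)=\frac1{2\rho}\|\delta\|^2+R(\delta).
\]
Throughout, $g$ is either Lipschitz or $\lambda$-weakly convex with $\rho\lambda<1$.

\subsection{MoreauGrad Saliency Maps}
Define the objective, the envelope and the set of minimizers by
\[
F_x(\delta)=g(x+\delta)+c_\rho(\delta),\qquad G(x)=\min_\delta F_x(\delta),\qquad D_\rho(x)=\operatorname*{arg\,min}_\delta F_x(\delta).
\]
The objective is continuous and coercive, so $D_\rho(x)$ is nonempty. We put $\MG(x)=\delta/\rho$ for some $\delta\in D_\rho(x)$. All our upper and lower bounds hold for every rule for breaking ties. This definition covers the three maps of \cite{zf}:
\begin{enumerate}
\item \textbf{Vanilla MoreauGrad} (up to sign): $\eta=0$.
\item \textbf{Sparse MoreauGrad}: $\eta>0$ and singleton groups.
\item \textbf{Group-Sparse MoreauGrad}: $\eta>0$ and general groups.
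\end{enumerate}
We measure the effect of a perturbation $h$ by
\[
\Delta(x,h)=\|\MG(x+h)-\MG(x)\|.
\]

By a standard argument \cite{gm,cuturi}, the map keeps its meaning as a thresholded gradient without weak convexity. If $g$ is Lipschitz, then $G$ is Lipschitz and hence differentiable almost everywhere. At a point of differentiability, the inequality $G(x+h)-G(x)\le c_\rho(\delta-h)-c_\rho(\delta)$ for $\delta\in D_\rho(x)$ gives $-\nabla G(x)\in\partial c_\rho(\delta)$. Equivalently, $\MG(x)$ is the group soft-thresholding of $-\nabla G(x)$ at level $\eta$.

\section{Stable Inputs: A Pointwise Robustness Framework}

Weak convexity is a property of the whole network. We replace it by a property of a single input.

\begin{definition}
For $0<\theta\le1$, an input $x$ is \emph{$\theta$-stable} if there is a vector $\delta$ such that
\[
F_x(\delta')\ge F_x(\delta)+\frac{\theta}{2\rho}\|\delta'-\delta\|^2\qquad\text{for all }\delta'\in\R^d.
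\]
We denote the set of $\theta$-stable inputs by $A_\theta$.
\end{definition}

At a stable input, $\delta$ is the unique minimizer. The first three parts of the next theorem assume nothing about the perturbed input.

\begin{thm}\label{thm:stable}
Let $x\in A_\theta$ and $h\in\R^d$.
\begin{enumerate}
\item If $g$ is $L$-Lipschitz, then $\Delta(x,h)\le2\sqrt{L\|h\|/(\rho\theta)}$.
\item If $g$ has a $\beta$-Lipschitz gradient, then $\Delta(x,h)\le2\beta\|h\|/\theta$.
\item In all cases, $\Delta(x,h)\le2\|h\|/(\rho\theta)+2\sqrt{R(h)/(\rho\theta)}$.
\item If also $x+h\in A_\theta$, then
\[
\Delta(x,h)\le\frac1\rho\max\Bigl\{1,\frac{1-\theta}\theta\Bigr\}\|h\|+\sqrt{\frac{2R(h)}{\rho\theta}}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:stable}.
\end{proof}

If $g$ is $\lambda$-weakly convex, every $F_x$ is $(\frac1\rho-\lambda)$-strongly convex, and so $A_{1-\rho\lambda}=\R^d$. Part 4 then gives the following.

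\begin{cor}\label{cor:wc}
If $g$ is $\lambda$-weakly convex and $\rho\lambda<1$, then for all $x$ and $h$,
\[
\Delta(x,h)\le\frac{\|h\|}{\min\{\rho,\frac1\lambda-\rho\}}+\sqrt{\frac{2\eta\|h\|_{2,1}}{\rho(1-\rho\lambda)}}.
\]
\end{cor}

For $\eta=0$ this is \eqref{eq:zf}. For $\eta>0$, Corollary 2 of \cite{zf} asserts the bound without the second term. That term dominates as $h\to0$, and it is attained exactly.

\begin{prop}\label{prop:counter}
Let $\eta>0$ and $0\le\rho\lambda<1$. For every $h\neq0$ that vanishes on at least one group, there is a $\lambda$-weakly convex $g$ with
\[
\Delta(0,h)=\sqrt{\frac{2\eta\|h\|_{2,1}}{\rho(1-\rho\lambda)}}.
\]
\end{prop}
\begin{proof}
See Appendix~\ref{app:counter}.
\end{proof}

For example, take $\rho=\eta=1$ and the convex function $g(x_1,x_2)=|0.1x_1-x_2|-1.1x_1$. Sparse MoreauGrad equals $(0,0)$ at the origin and $(0.2,0)$ at $(0,0.02)$, a change ten times larger than \eqref{eq:zf} allows. The smoothness assertion in Theorem 2 of \cite{zf} also fails, since $g(x)=\eta|x_1|$ has $G=g$. The proof there treats monotonicity as preserved under composition with soft-thresholding, which is not true in dimension two or more. These examples do not affect the vanilla bound, and they do not contradict the bounds for Gaussian-smoothed networks.

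\section{Sparse and Group-Sparse MoreauGrad without Weak Convexity}

We now show that most inputs are stable for every $L$-Lipschitz function. Some inputs must be excluded: for $g(x)=-L|x_1|$ with $L>\eta$, the map jumps by $2(L-\eta)$ across $x_1=0$. We assume $L>0$ and $L\ge\eta$, since otherwise $\MG$ is identically zero.

\begin{definition}
Let $k=\min\{t,\lfloor L^2/\eta^2\rfloor\}$, with $k=t$ if $\eta=0$. The \emph{sparsity level} $s$ is the largest number of coordinates in a union of $k$ groups.
\end{definition}

Lemma~\ref{lem:sparse} shows that $\MG(x)$ always has at most $k$ nonzero groups, and thus at most $s$ nonzero entries. Which groups these are depends on $x$.

\begin{definition}
A \emph{dithered input} is $X=x_0+\sigma Z$, where $x_0\in\R^d$ is arbitrary, $\sigma>0$, and the coordinates of $Z$ are independent. They are either all Laplace, with density $\frac12e^{-|z|}$, or all standard Gaussian. We set
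\[
w=\sqrt s\quad\text{(Laplace)},\qquad w=1+\sqrt s+\sqrt{2\log\tbinom tk}\quad\text{(Gaussian)}.
\]
\end{definition}

The following is our main result.

\begin{thm}\label{thm:main}
Let $g$ be any $L$-Lipschitz function, let $\rho>0$ and $0<p<1$, and let $X$ be a dithered input. Put
\[
\Lambda=\frac2p\Bigl(\frac s\rho+\frac{Lw}\sigma\Bigr).
\]
With probability at least $1-p$, the input $X$ is $\frac1{\rho\Lambda}$-stable. On this event, the following hold for all $h\in\R^d$ simultaneously:
\begin{enumerate}
\item $\Delta(X,h)\le2\sqrt{\Lambda L\|h\|}$.
\item $\Delta(X,h)\le2\rho\beta\Lambda\|h\|$, if $g$ also has a $\beta$-Lipschitz gradient.
\item $\Delta(X,h)\le2\Lambda\|h\|+2\sqrt{\Lambda\eta\|h\|_{2,1}}$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The proof constructs stable inputs directly. Starting at any point $z$, we solve the problem with the larger coefficient $\rho/(1-\theta)$ and move a fraction $\theta$ of the way to the solution. The point reached is $\theta$-stable, and different starting points lead to different points. Since at most $s$ coordinates move, this operation retains at least a fraction $(1-\theta)^s$ of the volume of any set, and it changes the noise density only slightly.

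Substituting $s\le\ell L^2/\eta^2$ in Part 1 gives the next corollary, whose case $\ell=1$ is \eqref{eq:intro}.

\begin{cor}
Suppose that $g$ is $L$-Lipschitz, $\eta>0$, and each group has at most $\ell$ coordinates. Under Laplace dithering, with probability at least $1-p$,
\[
\Delta(X,h)^2\le\frac{8L^3}{p\,\eta}\Bigl(\frac\ell{\rho\eta}+\frac{\sqrt\ell}\sigma\Bigr)\|h\|\qquad\text{for all }h\in\R^d.
\]
\end{cor}

Because $x_0$ is arbitrary, Theorem~\ref{thm:main} applies to any data distribution observed through independent noise of either type. It also applies to the scheme that draws $Z$ once and explains $x_0$ by $\MG(x_0+\sigma Z)$. This scheme is $s$-sparse, and at each $x_0$ it satisfies the bounds with probability at least $1-p$, even against an adversary who knows $Z$. For smooth networks, Part 2 gives a linear bound with no restriction on $\rho\beta$.

Exact minimization is not needed for Part 1. At a $\frac1{\rho\Lambda}$-stable $X$, any $\delta'$ with $F_{X+h}(\delta')\le G(X+h)+\xi$ satisfies
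\begin{equation}\label{eq:approx}
\|\delta'/\rho-\MG(X)\|^2\le\Lambda\bigl(4L\|h\|+2\xi\bigr),
\end{equation}
as shown in Appendix~\ref{app:stable}. The accuracy $\xi$ is measured against the global minimum. Outside the convex regime, we do not claim that proximal gradient descent attains it.

\section{Lower Bounds}

\subsection{Optimality of the Robustness Bound}
For Sparse MoreauGrad, the regime $L\le\eta\sqrt d$ is the one in which the penalty sets the sparsity level, $s=\lfloor L^2/\eta^2\rfloor$. In this regime, both terms of $\Lambda$ are necessary.

\begin{thm}\label{thm:lower}
There is a universal constant $c_0>0$ with the following property. Consider Sparse MoreauGrad with $4\eta\le L\le\eta\sqrt d$, any $\rho,\sigma>0$, any $0<p\le\frac14$, and the Gaussian dithered input $X=\sigma Z$.
\begin{enumerate}
\item For every sufficiently small $\epsilon>0$, there is an $L$-Lipschitz $g$ such that, with probability greater than $p$,
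\[
\sup_{\|h\|\le\epsilon}\Delta(X,h)^2\ge c_0\,\frac Lp\cdot\frac s\rho\cdot\epsilon.
\]
\item There are $\epsilon>0$ and an $L$-Lipschitz $g$ such that, with probability greater than $p$,
\[
\sup_{\|h\|\le\epsilon}\Delta(X,h)^2\ge c_0\,\frac Lp\cdot\frac{Lw}\sigma\cdot\epsilon.
\]
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Part 1 shows that the exponent $\frac12$ cannot be improved, even for arbitrarily small perturbations. Since $w$ is of order $\sqrt{s\log(ed/s)}$, Theorems~\ref{thm:main} and~\ref{thm:lower} together determine the optimal constant.

\begin{cor}
In the setting of Theorem~\ref{thm:lower}, let $H^\star$ be the infimum of those $H$ for which every $L$-Lipschitz $g$ satisfies, with probability at least $1-p$, the bound $\Delta(X,h)^2\le H\|h\|$ for all $h$. Up to universal constant factors,
\[
H^\star\asymp\frac Lp\Bigl(\frac s\rho+\frac{L\sqrt{s\log(ed/s)}}\sigma\Bigr).
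\]
\end{cor}

\subsection{Comparison with Vanilla MoreauGrad}
When $\eta=0$ we have $s=d$, and Theorem~\ref{thm:main} depends polynomially on the dimension. Some polynomial dependence is unavoidable.

\begin{prop}\label{prop:vanilla}
Let $\eta=0$, $d\ge64$ and $X=\sigma Z$ with $Z$ standard Gaussian. There is a piecewise linear $L$-Lipschitz $g$ such that, for every $\rho>0$, with probability at least $\frac12$ some $h$ with $\|h\|\le8\sigma/\sqrt d$ gives $\Delta(X,h)\ge L$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:vanilla}.
\end{proof}

By contrast, fix $L,\rho,\sigma,p$ and $\eta>0$. At the same radius, Theorem~\ref{thm:main} bounds the change in Sparse MoreauGrad by $O\bigl((\log d/d)^{1/4}\bigr)$ for every $L$-Lipschitz $g$.

\section{Conclusion}

We showed that the penalty which makes MoreauGrad sparse also makes it robust at typical inputs, for any Lipschitz network and any regularization coefficient. We determined the optimal robustness constant of Sparse MoreauGrad under Gaussian dithering in the sparse regime, and we corrected the guarantee for weakly convex functions. Our results concern exact and approximate global minimizers. It remains open whether the local minimizers found by first-order methods are comparably robust. Matching lower bounds for larger groups and an extension to low-rank penalties are two further directions.

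\begin{thebibliography}{99}
\bibitem{simonyan} K.~Simonyan, A.~Vedaldi, and A.~Zisserman. Deep inside convolutional networks: Visualising image classification models and saliency maps. arXiv:1312.6034, 2013.
\bibitem{ghorbani} A.~Ghorbani, A.~Abid, and J.~Zou. Interpretation of neural networks is fragile. In \emph{AAAI}, 2019.
\bibitem{zf} J.~Zhang and F.~Farnia. MoreauGrad: Sparse and robust interpretation of neural networks via Moreau envelope. In \emph{ICCV}, 2023. Statements and numbering are quoted from arXiv:2302.05294.
\bibitem{smilkov} D.~Smilkov, N.~Thorat, B.~Kim, F.~Vi\'egas, and M.~Wattenberg. SmoothGrad: Removing noise by adding noise. arXiv:1706.03825, 2017.
\bibitem{levine} A.~Levine, S.~Singla, and S.~Feizi. Certifiably robust interpretation in deep learning. arXiv:1905.12105, 2019.
\bibitem{pruner} Z.~Wang, J.~Zhang, W.~Zhao, F.~Farnia, and B.~Yu. MoreauPruner: Robust pruning of large language models against weight perturbations. arXiv:2406.07017, 2024.
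\bibitem{bs} J.~F. Bonnans and A.~Shapiro. \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.
\bibitem{st} D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51, 2004.
\bibitem{bv} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM Journal on Computing}, 35, 2006.
\bibitem{cc} L.~A. Caffarelli and X.~Cabr\'e. \emph{Fully Nonlinear Elliptic Equations}. American Mathematical Society, 1995.
\bibitem{cdm} G.~Carlier, A.~Delalande, and Q.~M\'erigot. Quantitative stability of the pushforward operation by an optimal transport map. arXiv:2401.01088, 2024.
\bibitem{cuturi} M.~Cuturi, M.~Klein, and P.~Ablin. Monge, Bregman and Occam: Interpretable optimal transport in high-dimensions with feature-sparse maps. In \emph{ICML}, 2023.
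\bibitem{mccann} R.~J. McCann. A convexity principle for interacting gases. \emph{Advances in Mathematics}, 128, 1997.
\bibitem{gigli} N.~Gigli. Optimal maps in non branching spaces with Ricci curvature bounded from below. \emph{Geometric and Functional Analysis}, 22, 2012.
\bibitem{ch} F.~Cavalletti and M.~Huesmann. Existence and uniqueness of optimal transport maps. \emph{Annales de l'Institut Henri Poincar\'e C}, 32, 2015.
\bibitem{gm} W.~Gangbo and R.~J. McCann. The geometry of optimal transportation. \emph{Acta Mathematica}, 177, 1996.
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:stable}}\label{app:stable}

Write $x'=x+h$, $\delta=\rho\,\MG(x)$, $\delta'=\rho\,\MG(x')$ and $u=\delta'-\delta$, so that $\Delta(x,h)=\|u\|/\rho$. Add the inequalities
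\[
F_x(\delta')-F_x(\delta)\ge\frac\theta{2\rho}\|u\|^2,\qquad F_{x'}(\delta)-F_{x'}(\delta')\ge0.
\]
The terms involving $c_\rho$ cancel, leaving
\[
\frac\theta{2\rho}\|u\|^2\le\bigl[g(x'+\delta)-g(x+\delta)\bigr]-\bigl[g(x'+\delta')-g(x+\delta')\bigr].
\]
If $g$ is $L$-Lipschitz, the right side is at most $2L\|h\|$, which proves Part 1. If $\delta'$ is only $\xi$-optimal, the same argument has an extra $\xi$ on the right, which gives \eqref{eq:approx}. If $\nabla g$ is $\beta$-Lipschitz, the right side equals
\[
\int_0^1\bigl\langle\nabla g(x+\delta+\tau h)-\nabla g(x+\delta'+\tau h),\,h\bigr\rangle\,d\tau\le\beta\|u\|\|h\|,
\]
which proves Part 2.

For the remaining parts, put $v=u+h$. Stability of $x$ gives $F_x(\delta'+h)-F_x(\delta)\ge\frac\theta{2\rho}\|v\|^2$. The difference $F_{x'}(\delta-h)-F_{x'}(\delta')$ is nonnegative, and it is at least $\frac\theta{2\rho}\|v\|^2$ if $x'\in A_\theta$. Let $a=\theta/2$ for Part 3 and $a=\theta$ for Part 4. When we add the two differences, the terms involving $g$ cancel:
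\[
\frac a\rho\|v\|^2\le c_\rho(\delta'+h)-c_\rho(\delta')+c_\rho(\delta-h)-c_\rho(\delta)\le\frac1\rho\langle v,h\rangle+2R(h).
\]
Completing the square gives $\|v-\frac h{2a}\|\le\frac{\|h\|}{2a}+\sqrt{2\rho R(h)/a}$. Since $u=v-h$,
\[
\|u\|\le\Bigl(\Bigl|\frac1{2a}-1\Bigr|+\frac1{2a}\Bigr)\|h\|+\sqrt{\frac{2\rho R(h)}a}
=\max\Bigl\{1,\frac1a-1\Bigr\}\|h\|+\sqrt{\frac{2\rho R(h)}a}.
\]
Dividing by $\rho$ proves Parts 3 and 4. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Relabel the coordinates so that coordinate $1$ lies in a group on which $h$ vanishes. Define $q$ by $q_{S_j}=\eta h_{S_j}/\|h_{S_j}\|$ when $h_{S_j}\ne0$, and $q_{S_j}=0$ otherwise. Then $\langle q,h\rangle=R(h)$. With $\theta=1-\rho\lambda$ and $\kappa=\sqrt{\theta R(h)/(2\rho)}$, the function
\[
g(x)=\bigl|\kappa x_1-\langle q,x\rangle\bigr|-(\eta+\kappa)x_1-\frac\lambda2x_1^2
\]
is $\lambda$-weakly convex. We have $R(\delta)\ge\eta|\delta_1|+|\langle q,\delta\rangle|$, so replacing $\delta$ by $\delta_1e_1$ does not increase $F_x$. The unique minimizer therefore has the form $\tau e_1$.

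At $x=0$, the objective $F_0(\tau e_1)=(\eta+\kappa)(|\tau|-\tau)+\frac\theta{2\rho}\tau^2$ is minimized at $\tau=0$. At $x=h$,
\[
F_h(\tau e_1)=|\kappa\tau-R(h)|+\eta(|\tau|-\tau)-\kappa\tau+\frac\theta{2\rho}\tau^2\ \ge\ R(h)-2\kappa\tau+\frac\theta{2\rho}\tau^2.
\]
The right side is minimized at $\tau^*=2\kappa\rho/\theta$. Equality holds there, because $\tau^*>0$ and $\kappa\tau^*=R(h)$. Hence $\Delta(0,h)=\tau^*/\rho=\sqrt{2R(h)/(\rho\theta)}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\mathcal T$ be the family of the $\binom tk$ unions of $k$ groups. For $T\in\mathcal T$, let $V_T$ be the subspace of vectors supported in $T$. Its dimension is $|T|\le s$.

\begin{lem}\label{lem:sparse}
For every $\rho>0$, each $\delta\in D_\rho(x)$ satisfies $\|\delta\|\le\rho L$ and lies in $V_T$ for some $T\in\mathcal T$.
\end{lem}
\begin{proof}
Put $q_{S_j}=\delta_{S_j}/\rho+\eta\delta_{S_j}/\|\delta_{S_j}\|$ when $\delta_{S_j}\ne0$, and $q_{S_j}=0$ otherwise. As $\tau\downarrow0$,
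\[
0\le F_x(\delta-\tau q)-F_x(\delta)\le\tau L\|q\|-\tau\|q\|^2+O(\tau^2).
\]
Thus $L^2\ge\|q\|^2=\sum_{j:\,\delta_{S_j}\ne0}(\|\delta_{S_j}\|/\rho+\eta)^2$, which gives both claims.
\end{proof}

By continuity of the objective, $D_\rho$ has a closed graph. Since minimizers are uniformly bounded, we may also pass to the limit in the definition of stability, so $A_\theta$ is closed. Now fix $0<\theta<1$ and put $\hat\rho=\rho/(1-\theta)$.

\begin{lem}\label{lem:interp}
Let $Y\subseteq\R^d$ and $z\in\R^d$. Suppose that $y$ minimizes $g(\cdot)+c_{\hat\rho}(\cdot-z)$ over $Y$, and let $x=(1-\theta)z+\theta y$. Then
\[
g(y')+c_\rho(y'-x)\ge g(y)+c_\rho(y-x)+\frac\theta{2\rho}\|y'-y\|^2\qquad\text{for all }y'\in Y.
\]
In particular, for a fixed $Y$, the point $x$ determines both $y$ and $z$.
\end{lem}
\begin{proof}
Put $e=y-z$ and $v=y'-y$, so that $y-x=(1-\theta)e$. Expanding the squares gives
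\[
\frac{\|(1-\theta)e+v\|^2-\|(1-\theta)e\|^2}{2\rho}=\frac{\|e+v\|^2-\|e\|^2}{2\hat\rho}+\frac\theta{2\rho}\|v\|^2.
\]
The triangle inequality $R(e+v)\le R((1-\theta)e+v)+\theta R(e)$ gives
\[
R((1-\theta)e+v)-R((1-\theta)e)\ge R(e+v)-R(e).
\]
Adding these and using the optimality of $y$,
\[
c_\rho(y'-x)-c_\rho(y-x)\ge c_{\hat\rho}(y'-z)-c_{\hat\rho}(y-z)+\frac\theta{2\rho}\|v\|^2\ge g(y)-g(y')+\frac\theta{2\rho}\|v\|^2.
\]
So $y$ is the unique minimizer of $g(\cdot)+c_\rho(\cdot-x)$ over $Y$, and $z=(x-\theta y)/(1-\theta)$.
\end{proof}

Define the set-valued map
\[
\Phi(z)=\{z+\theta\delta:\ \delta\in D_{\hat\rho}(z)\},\qquad\Phi(K)=\bigcup_{z\in K}\Phi(z).
\]
By Lemma~\ref{lem:interp} with $Y=\R^d$, we have $\Phi(z)\subseteq A_\theta$, and $\Phi$ sends disjoint sets to disjoint sets. It sends compact sets to compact sets, because $D_{\hat\rho}$ is bounded and has a closed graph.

\begin{lem}\label{lem:volume}
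Every compact $K\subset\R^d$ satisfies $\vol\Phi(K)\ge(1-\theta)^s\vol K$.
\end{lem}
\begin{proof}
The sets $E_T=\{z:D_{\hat\rho}(z)\cap V_T\ne\emptyset\}$, $T\in\mathcal T$, are closed. They cover $\R^d$, by Lemma~\ref{lem:sparse} applied with $\hat\rho$.

\emph{Step 1: one slice.} Let $P$ be a translate of $V_T$, with its $|T|$-dimensional Lebesgue measure $\vol_P$, and let $K\subseteq E_T\cap P$ be compact and nonempty. We claim that
\begin{equation}\label{eq:slice}
\vol_P(\Phi(K)\cap P)\ge(1-\theta)^{|T|}\vol_P K.
\end{equation}
We discretize the targets, as in \cite{gigli,ch}. Let $B=\{y\in P:\dist(y,K)\le\hat\rho L\}$, and let $Y_n\subseteq B$ be a finite ordered $\frac1n$-net of this compact set. For $z\in K$, let $y_n(z)$ be the first minimizer of $g(\cdot)+c_{\hat\rho}(\cdot-z)$ over $Y_n$, and put
\[
\Phi_n(z)=(1-\theta)z+\theta y_n(z)\in P.
\]
Lemma~\ref{lem:interp} with $Y=Y_n$ shows that $\Phi_n$ is injective. On each of the finitely many Borel sets where $y_n$ is constant, $\Phi_n$ is a homothety of ratio $1-\theta$. Hence $\vol_P\Phi_n(K)=(1-\theta)^{|T|}\vol_PK$.

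Suppose that $z_n\in K$ and $(z_n,y_n(z_n))\to(z,y)$ along a subsequence. By continuity and the net property, $y$ minimizes $g(\cdot)+c_{\hat\rho}(\cdot-z)$ over $B$. Since $z\in K\subseteq E_T\cap P$, the set $B$ contains a minimizer over all of $\R^d$. Therefore $y-z\in D_{\hat\rho}(z)$, and along this subsequence $\Phi_n(z_n)$ converges to a point of $\Phi(K)\cap P$. By compactness of $K\times B$, every open neighborhood of $\Phi(K)\cap P$ in $P$ thus contains $\Phi_n(K)$ for large $n$. Outer regularity of $\vol_P$ gives \eqref{eq:slice}.

\emph{Step 2: one support.} Let $K\subseteq E_T$ be compact. For each translate $P$ of $V_T$, we have $\Phi(K)\cap P\supseteq\Phi(K\cap P)\cap P$. Applying \eqref{eq:slice} to $K\cap P$ and integrating over $P$ by Fubini's theorem gives $\vol\Phi(K)\ge(1-\theta)^s\vol K$.

\emph{Step 3: all supports.} Partition an arbitrary compact $K$ into Borel sets $K_T\subseteq E_T$, and take compact subsets $K_T'\subseteq K_T$. The sets $\Phi(K_T')$ are disjoint subsets of $\Phi(K)$, so Step 2 gives $\vol\Phi(K)\ge(1-\theta)^s\sum_T\vol K_T'$. Inner regularity completes the proof.
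\end{proof}

We now pass from volume to probability. Let $\phi$ be the density of $X$, and let $\psi\ge0$ be a Borel function with $\psi(z)\le\phi(x)$ whenever $x\in\Phi(z)$. For $\tau>0$ and compact $K\subseteq\{\psi>\tau\}$, we have $\Phi(K)\subseteq A_\theta\cap\{\phi>\tau\}$. Lemma~\ref{lem:volume} and inner regularity give
\[
\vol(A_\theta\cap\{\phi>\tau\})\ge(1-\theta)^s\vol\{\psi>\tau\}.
\]
Integrating over $\tau$ yields
\begin{equation}\label{eq:prob}
\Pr(X\in A_\theta)\ge(1-\theta)^s\int\psi.
\end{equation}

Choose the parameters
\[
M=s+\frac{\rho Lw}\sigma\ge1,\qquad\theta=\frac p{p+M},\qquad r=\frac{\theta\hat\rho L}\sigma=\frac pM\cdot\frac{\rho L}\sigma\le\frac pw\le1.
\]
By Lemma~\ref{lem:sparse}, for $x\in\Phi(z)$ the vector $e=(x-z)/\sigma$ lies in some $V_T$ and has $\|e\|\le r$. We show that in both noise models $\psi$ can be chosen with $\int\psi\ge\exp(-rw)$.

For Laplace noise, $\phi(x)/\phi(z)\ge\exp(-\|e\|_1)\ge\exp(-r\sqrt s)$, so we take $\psi=\exp(-rw)\,\phi$.

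For Gaussian noise, put $\bar z=(z-x_0)/\sigma$ and $W(\bar z)=\max_{T\in\mathcal T}\|\bar z_T\|$. Then
\[
\phi(x)=\phi(z)\exp\bigl(-\langle\bar z,e\rangle-\tfrac12\|e\|^2\bigr)\ge\phi(z)\exp\bigl(-rW(\bar z)-\tfrac12r^2\bigr)=:\psi(z).
\]
A $1$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\E\exp(af)\le\exp(a\E f+a^2/2)$ for all $a>0$ \cite[Theorem~5.5]{blm}. Applying this to each $\|Z_T\|$, whose mean is at most $\sqrt s$, gives
\[
\E W(Z)\le\inf_{a>0}\frac1a\log\sum_{T\in\mathcal T}\E\exp(a\|Z_T\|)\le\sqrt s+\sqrt{2\log|\mathcal T|}=w-1.
\]
By Jensen's inequality and $r\le1$, we obtain $\int\psi\ge\exp(-r(w-1)-r^2/2)\ge\exp(-rw)$.

Finally, $(1-\theta)^s=(1+p/M)^{-s}\ge\exp(-ps/M)$, so \eqref{eq:prob} gives
\[
\Pr(X\in A_\theta)\ge\exp\Bigl(-\frac pM\Bigl(s+\frac{\rho Lw}\sigma\Bigr)\Bigr)=\exp(-p)\ge1-p.
\]
Since $\theta\ge p/(2M)=1/(\rho\Lambda)$, every point of $A_\theta$ is $\frac1{\rho\Lambda}$-stable. The three bounds now follow from Parts 1--3 of Theorem~\ref{thm:stable}. \qed

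\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $m=\lfloor L^2/(16\eta^2)\rfloor\ge1$. Then
\begin{equation}\label{eq:m}
16m\le s\le\min\{32m,d\},\qquad4\eta\sqrt m\le L\le6\eta\sqrt m.
\end{equation}
Both constructions use the next lemma, in which $m$ inactive coordinates let the adversary decide a near tie between two functions.

\begin{lem}\label{lem:switch}
Let $n\le d-m$, and let $g_0,g_1:\R^n\to\R$ be $3\eta\sqrt m$-Lipschitz, with envelopes $G_0,G_1$. Suppose that at every input, each minimizer for $g_0$ is at distance at least $b>0$ from each minimizer for $g_1$. Then for every $\alpha>0$ there is an $L$-Lipschitz $g:\R^d\to\R$ with the following property. If the vector $a$ of the first $n$ coordinates of $x$ satisfies $|G_0(a)-G_1(a)|<\alpha$, then some $h$ with $\|h\|\le2\alpha/(\eta\sqrt m)$ gives $\Delta(x,h)\ge b/\rho$.
\end{lem}
\begin{proof}
Let $\zeta(x)$ be $\eta$ times the sum of the last $m$ coordinates of $x$. Let $\chi$ be a triangle wave with slopes $\pm1$, range $[-\alpha,\alpha]$ and period $4\alpha$. Set
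\[
g(x)=\min\{g_0(a),\ g_1(a)+\chi(\zeta(x))\}.
\]
Its Lipschitz constant is at most $\eta\sqrt{9m+m}\le L$.

Setting the last $d-n$ coordinates of $\delta$ to zero increases $g(x+\delta)$ by no more than it decreases $\eta\|\delta\|_1$. It also strictly decreases $\|\delta\|^2$, unless those coordinates already vanish. So every minimizer is supported on the first $n$ coordinates. It follows that $G(x)=\min\{G_0(a),G_1(a)+\chi(\zeta(x))\}$, and that every minimizer for $g$ is a minimizer for a branch $g_i$ attaining this minimum.

Changing $\zeta$ by at most $2\alpha$ can bring $\chi$ to either of the values $\pm\alpha$. This takes a perturbation of the last $m$ coordinates of norm at most $2\alpha/(\eta\sqrt m)$. When $|G_0(a)-G_1(a)|<\alpha$, either branch can thus be made the only one attaining the minimum. We choose the branch that did not produce $\MG(x)$.
\end{proof}

\noindent\textbf{Part 1.} Take $n=m$ and $0<b\le\rho\eta$. For $i\in\{0,1\}$, define
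\[
C_i=\Bigl\{b\nu:\ \nu\in\mathbb Z^m,\ \sum_j\nu_j\equiv i\pmod2\Bigr\},\qquad g_i(a)=\eta\sqrt m\,\dist(a,C_i)-2\eta\sum_ja_j.
\]
These functions are $3\eta\sqrt m$-Lipschitz. Write $y=a+\delta$ and $\bar a=a+\rho\eta\mathbf 1$. Up to a term independent of $\delta$ and $i$, the objective for $g_i$ is
\begin{equation}\label{eq:lattice}
\eta\sqrt m\,\dist(y,C_i)+\frac1{2\rho}\|y-\bar a\|^2+\eta\sum_j(|\delta_j|-\delta_j).
\end{equation}
A nearest point of $C_i$ to $\bar a$ is within $b$ of $\bar a$ in each coordinate, since otherwise a shift by $2b$ would bring it closer. Therefore $r_i:=\dist(\bar a,C_i)\le\rho\eta\sqrt m$. At such a point all $\delta_j\ge0$, and \eqref{eq:lattice} equals $r_i^2/(2\rho)$.

For a general $y$ with $\|y-\bar a\|=\tau$, the value of \eqref{eq:lattice} is at least $\eta\sqrt m\,(r_i-\tau)_++\tau^2/(2\rho)$. As $r_i\le\rho\eta\sqrt m$, this expression is uniquely minimized at $\tau=r_i$. The minimizing points $y$ are thus exactly the nearest points of $C_i$ to $\bar a$. Hence minimizers for the two branches are at least $b$ apart, and
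\[
G_0(a)-G_1(a)=\frac{r_0^2-r_1^2}{2\rho}.
\]

Suppose that some $\bar a_j$ is at distance less than $pb/m$ from $b(\mathbb Z+\frac12)$. Take a nearest point of $b\mathbb Z^m$ to $\bar a$ and round coordinate $j$ the other way. This changes the parity and adds less than $2pb^2/m$ to the squared distance. So $|G_0(a)-G_1(a)|<\alpha:=pb^2/(m\rho)$.

The coordinates of $X$ are independent and have densities, so each $\bar a_j/b$ becomes uniform modulo $1$ as $b\to0$. The probability of the event above therefore tends to
\[
1-(1-2p/m)^m\ge1-\exp(-2p)>p.
\]
For all sufficiently small $b$, Lemma~\ref{lem:switch} then shows that with probability greater than $p$, a perturbation of norm at most $\epsilon=2pb^2/(\rho\eta m^{3/2})$ gives
\[
\Delta(X,h)^2\ge\frac{b^2}{\rho^2}=\frac{\eta m^{3/2}}{2p\rho}\,\epsilon\ge\frac{Ls}{384\,p\rho}\,\epsilon,
\]
where we used \eqref{eq:m}. Every sufficiently small $\epsilon$ arises from such a $b$.

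\medskip
\noindent\textbf{Part 2.} Let $N=\lfloor(d-m)/(2m)\rfloor$. By \eqref{eq:m}, we have $N\ge7$ and $N\ge d/(4m)\ge4d/s$. Split the first $n=2mN$ coordinates into $m$ blocks, each with two halves of size $N$. Let $C_i$ consist of the vectors in $\{0,1\}^n$ that have exactly one $1$ in each block, and whose number of $1$'s in second halves has parity $i$. Define the $2\eta\sqrt m$-Lipschitz functions
\[
g_i(a)=-2\eta\max_{\nu\in C_i}\langle\nu,a\rangle.
\]
For a fixed $\nu$, the function $-2\eta\langle\nu,\delta\rangle+c_\rho(\delta)$ has the unique minimizer $\rho\eta\nu$ and the minimum value $-m\rho\eta^2/2$. Hence $G_i=g_i-m\rho\eta^2/2$, and the minimizers for $g_i$ lie in $\rho\eta C_i$. Lemma~\ref{lem:switch} therefore applies with $b=\sqrt2\rho\eta$.

Let $U_j,U_j'$ be the maxima of $a$ over the two halves of block $j$. The best vector in $C_0\cup C_1$ uses the better half of every block, and switching halves in one block changes the parity. Thus
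\[
|G_0(a)-G_1(a)|\le2\eta\min_j|U_j-U_j'|.
\]

Let $Q$ be the standard Gaussian tail function, and define $\gamma$ by $Q(\gamma)=2/N$. We have $\gamma>0$ for $N\ge7$, and $\gamma\sim\sqrt{2\log N}$ as $N\to\infty$. So $\gamma\ge c_1\sqrt{\log N}$ for a universal $c_1>0$. Since $Q(\gamma+v)\le\exp(-\gamma v)Q(\gamma)$ for $v\ge0$, at the input $X$ each of the independent variables $U_j,U_j'$ lies in
\[
I=[\sigma\gamma,\ \sigma\gamma+3\sigma/\gamma)
\]
with probability at least $1-(1-2/N)^N-2\exp(-3)\ge1-\exp(-2)-2\exp(-3)\ge\frac34$.

Cut $I$ into $J=\lfloor m/(4p)\rfloor\ge m/(8p)$ equal half-open pieces, each of length $\tau\le24p\sigma/(\gamma m)$. By the Cauchy--Schwarz inequality, $U_j$ and $U_j'$ fall in the same piece with probability at least $\frac9{16J}\ge\frac{2p}m$. The blocks are independent, so $|G_0(a)-G_1(a)|<\alpha:=2\eta\tau$ with probability at least $1-\exp(-2p)>p$.

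On this event, Lemma~\ref{lem:switch} provides a perturbation of norm at most $\epsilon=4\tau/\sqrt m\le96p\sigma/(\gamma m^{3/2})$ with
\[
\Delta(X,h)^2\ge2\eta^2\ge\frac{\eta^2m\cdot\gamma\sqrt m}{48\,p\sigma}\,\epsilon.
\]
By \eqref{eq:m}, we have $\eta^2m\ge L^2/36$ and $\gamma\sqrt m\ge c_1\sqrt{s\log(ed/s)/32}$. Since $\binom ds\le(ed/s)^s$, we also have $w\le4\sqrt{s\log(ed/s)}$. These bounds prove Part 2. \qed

\subsection{Proof of Proposition~\ref{prop:vanilla}}\label{app:vanilla}

Let $\{a_i\}$ be a maximal set of unit vectors with pairwise distances at least $1$. This set is finite. Put $g(x)=-L\max_i\langle a_i,x\rangle$. The open cones
\[
K_i=\{x:\ \langle a_i,x\rangle>\langle a_j,x\rangle\text{ for all }j\ne i\}
\]
are disjoint and cover $\R^d$ up to a null set. Minimizing over $\delta$ for each linear piece separately shows that $\MG=La_i$ on $K_i$, for every $\rho$. By maximality, every unit vector is within distance $1$ of some $a_j$, so $\langle a_i,x\rangle\ge\|x\|/2$ on $K_i$.

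By scaling we may assume $\sigma=1$. Put $\epsilon=8/\sqrt d\le1$, and let $K_i'$ be the set of $x\in K_i$ whose closed $\epsilon$-ball meets no other cone $K_j$. At almost every $x\notin\bigcup_iK_i'$, some $h$ with $\|h\|\le\epsilon$ gives $\Delta(x,h)\ge L$.

The union of the cones is dense, so the closed $\epsilon$-ball around a point of $K_i'$ lies in the closure of $K_i$. In particular, $K_i'-\epsilon a_i$ lies in that closure. With $\phi$ the standard Gaussian density,
\[
\Pr(Z\in K_i)\ge\int_{K_i'}\phi(x-\epsilon a_i)\,dx\ge\int_{K_i'}\exp\Bigl(\frac{\epsilon\|x\|}2-\frac12\Bigr)\phi(x)\,dx.
\]
Summing over $i$ gives
\[
\Pr\Bigl(Z\in\bigcup_iK_i',\ \|Z\|\ge\sqrt d/2\Bigr)\le\exp(-3/2)<\frac14.
\]
By Chebyshev's inequality, $\Pr(\|Z\|^2<d/4)\le32/(9d)<\frac14$. Hence $\Pr(Z\in\bigcup_iK_i')\le\frac12$, as required. \qed

\end{document}
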